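# A Short Proof of Sub-linear Regret in Multi-user Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Randomized Learning Algorithm (RLA) of Tekin and Liu, by which $M$ users learn to share wireless channels of unknown quality without a coordinator. Their main theorem bounds its regret against the socially optimal allocation by $O(n^{\frac{2M-1+2\gamma}{2M}})$ for arbitrarily small $\gamma>0$. We prove this theorem, for the same algorithm and under the same assumptions, from two inequalities that each concern a single time step. The proof invokes no concentration theorem, and it needs no estimate of sample sizes or settling times. It also applies to more rapidly decaying exploration: with exploration probability $t^{-\alpha}$, the regret is $\Theta(n^{1-\alpha})$ for every $0<\alpha<1/M$.

## 1 Introduction

This paper concerns $M$ users who repeatedly choose among $N$ channels with unknown random rates. A user's reward depends on its channel and on how many users share that channel. The users must therefore find out which allocation is best, and then arrange themselves in it without a coordinator.

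Tekin and Liu [9] studied this problem under three sets of assumptions. In their Case 2 the rates are iid, and each user knows $M$ and observes the number of users on its own channel. For this case they introduced RLA and bounded its regret by $O(n^{\frac{2M-1+2\gamma}{2M}})$ [9, Theorem 2]. This is the only regret bound in their paper and the only result they call a main theorem, and it is the one we reprove. Their Cases 1 and 3 concern other algorithms and are not treated here.

A proof must answer two questions: (1) how often does some user misidentify the optimal allocation, and (2) how often do the users fail to play it when they have all identified it?

For the first question, [9] splits according to whether a logarithmic number of samples has been collected. Large samples are handled by the Chernoff–Hoeffding inequality. Small samples are ruled out by an auxiliary count of the steps in which everyone explores. This takes a second concentration inequality, a lower bound on a $p$-series, an auxiliary exponent and a threshold time. We instead use one exponential moment. It contracts in expectation whenever a sample is taken, so it accounts for inaccurate samples and missing samples together.

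For the second question, [9] divides time into good and bad steps and charges an expected settling time to each bad step. We instead write a linear recursion for the probability that the current allocation is not optimal, and sum it.

The ingredients have well-known precedents. The split by sample size goes back at least to the analysis of $\epsilon$-greedy by Auer, Cesa-Bianchi and Fischer [2]. Exponential supermartingales for adaptively sampled rewards are standard; see Garivier and Cappé [7, Theorem 10]. The form of our exponent appears in the proof of Lemma 4.3 of Combes and Proutiere [5]. Our use of it retains the strict contraction at each step and averages it over the exploration. Settling by random reselection was analyzed through an absorbing Markov chain by Anandkumar et al. [1], and summing a one-step drift inequality is the classical device of Foster [6]. The observation that a unique optimum survives small estimation errors is the stability lemma of [10].

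Later work obtains smaller regret with other algorithms. Logarithmic regret is achieved with prearranged exploration sequences in [10] and with user identifiers in [3], in both cases given a lower bound on the optimality gap. Poly-logarithmic regret for equally shared resources is obtained in [4]. These results do not bound the regret of RLA, and we know of no earlier proof of that bound other than the original argument.

Sect. 2 gives the model. Sect. 3 states the algorithm and contains the whole proof. Sect. 4, which the proof does not need, shows that the bound is tight, and Sect. 5 concludes.

## 2 Preliminaries

The users are $\mathcal M=\{1,\dots,M\}$ and the channels are $\mathcal N=\{1,\dots,N\}$. We take $N\ge2$, since a single channel gives zero regret. At time $t=1,2,\dots$ user $i$ selects a channel $\sigma_i(t)$. Write $\sigma(t)$ for the action profile, $K_j(t)$ for the number of users on channel $j$, and $K(t)=(K_1(t),\dots,K_N(t))$.

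Channel $j$ has iid rates $r_j(t)\in[0,1]$ with mean $\mu_j$. The rate at time $t$ is independent of the past and of $\sigma(t)$. The channel also has an interference function $g_j$ with values in $[0,1]$. If $l$ users select $j$ at time $t$, each of them observes $l$ and receives
$$h_{j,l}(t)=r_j(t)g_j(l).$$
We say that these users *sample the arm* $(j,l)$. The mean of this arm is $v_j(l)=\mu_jg_j(l)$.

An *allocation* is a vector $k$ of $N$ nonnegative integers with sum $M$. Its welfare is $V(k)=\sum_j k_jv_j(k_j)\in[0,M]$, where empty channels contribute zero. As in [9], we assume that $V$ has a unique maximizer $k^*$. Put
$$\Delta=V(k^*)-\max_{k\ne k^*}V(k),\qquad b_t=P(K(t)\ne k^*).$$
The expected total reward at time $t$ is $E[V(K(t))]$, so the regret is $R(n)=\sum_{t=1}^nE[V(k^*)-V(K(t))]$. Hence
$$\Delta\sum_{t=1}^n b_t\;\le\; R(n)\;\le\; M\sum_{t=1}^n b_t. \tag{1}$$

## 3 Sub-linear Regret of RLA (Case 2)

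Fig. 1 gives RLA with exploration probability $t^{-\alpha}$, where $\alpha>0$. The choice in [9] is
$$\alpha=\frac1{2M}-\frac\gamma M .$$
The estimates formed after step $t$ carry the index $t$ here and $t+1$ in [9]. In line 4(b), [9] also tests that the current channel is occupied in $k^i(t)$, which is automatic because $K_j(t)\ge1$.

> **RLA (for user $i$).** Draw $\sigma_i(1)$ uniformly from $\mathcal N$. For $t=1,2,\dots$:
>
> 1. Play $\sigma_i(t)$, and observe the reward and the number of users on that channel.
> 2. For each arm $(j,l)$, let $u^i_{j,l}(t)$ be the average of user $i$'s samples of it so far, or $0$ if there are none.
> 3. Let $k^i(t)$ be any allocation maximizing $\sum_j k_j\,u^i_{j,k_j}(t)$.
> 4. Choose $\sigma_i(t+1)$ as follows.
>    - (a) With probability $t^{-\alpha}$, *explore*: draw uniformly from $\mathcal N$.
>    - (b) If not exploring and $K_j(t)=k^i_j(t)$ for $j=\sigma_i(t)$, stay on $j$.
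>    - (c) Otherwise draw uniformly from $\{j:k^i_j(t)>0\}$.

**Fig. 1.** The algorithm of Tekin and Liu.

Let $\mathcal F_t$ be the history of the system through line 3 of step $t$, with $\mathcal F_0$ trivial. The users randomize independently, so their actions at time $s$ are independent given $\mathcal F_{s-1}$. By the initial draw and line 4(a),
$$P(\sigma_i(s)=j\mid\mathcal F_{s-1})\ge t^{-\alpha}/N\qquad\text{for all } i,\ j \text{ and } 1\le s\le t. \tag{2}$$

Let $H_t$ be the event that $k^i(t)\ne k^*$ for some user $i$, and set
$$\epsilon=\frac{\Delta}{3M}<1,\qquad c=\frac{\epsilon^2}{16N^M}.$$
The next two lemmas answer the two questions of Sect. 1.

**Lemma 1.** *For all $t\ge1$, $\;P(H_t)\le 2M^2N\exp(-c\,t^{1-M\alpha})$.*

*Proof.* If all of user $i$'s averages are within $\epsilon$ of their means, then its estimate of every $V(k)$ is within $M\epsilon=\Delta/3$, and so $k^i(t)=k^*$. Thus $H_t$ implies
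$$\xi\,\bigl(u^i_{j,l}(t)-v_j(l)\bigr)>\epsilon \tag{3}$$
for one of the $2M^2N$ choices of a user $i$, an arm $(j,l)$ and a sign $\xi=\pm1$. Fix such a choice. Let $I_s$ indicate that user $i$ samples $(j,l)$ at time $s$, and put
$$Y_s=\frac\epsilon8\,I_s\Bigl(\xi\bigl(h_{j,l}(s)-v_j(l)\bigr)-\epsilon\Bigr).$$
Then (3) implies $Y_1+\dots+Y_t\ge0$. This includes the case of no samples, in which the sum is zero.

We have $|Y_s|\le\epsilon I_s/4$, and given $\mathcal F_{s-1}$ and $\sigma(s)$ the mean of $Y_s$ is $-\epsilon^2I_s/8$. Since $N\ge2$, some action profile makes $I_s=1$, so (2) gives $E[I_s\mid\mathcal F_{s-1}]\ge(t^{-\alpha}/N)^M$ for $s\le t$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$E[e^{Y_s}\mid\mathcal F_{s-1}]\le1-\frac{\epsilon^2}{16}E[I_s\mid\mathcal F_{s-1}]\le1-c\,t^{-M\alpha}.$$
Each $Y_s$ is $\mathcal F_s$-measurable. By Markov's inequality and successive conditioning, (3) therefore has probability at most
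$$E[e^{Y_1+\dots+Y_t}]\le(1-c\,t^{-M\alpha})^t\le\exp(-c\,t^{1-M\alpha}).$$
A union bound finishes the proof. ∎

**Lemma 2.** *For all $t\ge1$, $\;b_{t+1}\le(1-N^{-M})\,b_t+Mt^{-\alpha}+P(H_t)$.*

*Proof.* Condition on $\mathcal F_t$ and suppose that $H_t$ does not occur, so every user's estimate is $k^*$.

If $K(t)=k^*$, a user can move only by exploring. Then $K(t+1)\ne k^*$ has probability at most $Mt^{-\alpha}$.

If $K(t)\ne k^*$, let $J=\{j:K_j(t)\ne k_j^*\}$. Both $K(t)$ and $k^*$ sum to $M$, so the channels in $J$ hold exactly $\sum_{j\in J}k^*_j$ users. Redistributing these users within $J$, and leaving the others in place, gives a profile $\tau$ with allocation $k^*$. Whichever branch of line 4 user $i$ takes, it draws uniformly from a set containing $\tau_i$, namely $\mathcal N$, $\{\sigma_i(t)\}$ or $\{j:k_j^*>0\}$. So $\sigma(t+1)=\tau$ with probability at least $N^{-M}$, and $K(t+1)\ne k^*$ has probability at most $1-N^{-M}$.

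The second case has probability at most $b_t$. Taking expectations and adding $P(H_t)$ gives the claim. ∎

**Theorem 1.** *If all users run RLA with $0<\alpha<1/M$, then for every $n\ge1$,*
$$R(n)\le MN^M\Bigl(\frac{M\,n^{1-\alpha}}{1-\alpha}+1+C\Bigr),\qquad C=2M^2N\sum_{t=1}^\infty e^{-c\,t^{1-M\alpha}}<\infty .$$
*In particular, for every $0<\gamma<1/2$, the choice $\alpha=\frac1{2M}-\frac\gamma M$ gives $R(n)=O(n^{\frac{2M-1+2\gamma}{2M}})$.*

*Proof.* The series converges because $1-M\alpha>0$. Rewrite Lemma 2 as
$$N^{-M}b_t\le b_t-b_{t+1}+Mt^{-\alpha}+P(H_t)$$
and sum over $t\le n$. The differences telescope to at most $1$. We have $\sum_{t\le n}t^{-\alpha}\le\int_0^nx^{-\alpha}dx=n^{1-\alpha}/(1-\alpha)$, and $\sum_tP(H_t)\le C$ by Lemma 1. Now apply (1). ∎

The last sentence of Theorem 1 is Theorem 2 of [9]. The separate stability assumption made there is not needed, as the first step of Lemma 1 derives it from uniqueness. The intermediate conclusion of [9], that the expected number of steps with a wrong estimate is finite, is also recovered.

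The constant in the bound is uniform in $\gamma$. Indeed, for $\alpha\le1/(2M)$ we have $1/(1-\alpha)\le2$ and
$$C\le2M^2N\int_0^\infty e^{-c\sqrt x}\,dx=4M^2N/c^2 .$$
The value $\gamma=0$ is therefore allowed too.

The proof also avoids two steps of [9] that need repair. First, the Chernoff–Hoeffding bound is applied there with a random, reward-dependent sample size in place of a fixed one. Second, the settling time is computed from a success probability of $1/\binom{M+z^*-1}{z^*-1}$ per step, where $z^*$ is the number of channels occupied in $k^*$. This is not a lower bound in general: for $k^*=(4,1)$ and $K(t)=(5,0)$, the success probability is $5/32<1/6$.

## 4 Lower Bounds on the Regret of RLA

In this section we show that the exponent in Theorem 1 is exact, and that the theorem fails for $\alpha>1/M$.

**Theorem 2.** *Suppose that all users run RLA.*

*(a) For every instance and every $\alpha>0$, $\;R(n)\ge\frac\Delta2\,n^{1-\alpha}$.*

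*(b) For every $M$ there is an instance on which $R(n)=\Omega(n)$ whenever $\alpha>1/M$.*

*Proof.* (a) Let $t\le n$. Given $\mathcal F_{t-1}$ and the other users' actions at time $t$, at most one choice of user 1 yields $K(t)=k^*$. By (2), $b_t\ge(N-1)n^{-\alpha}/N\ge n^{-\alpha}/2$. Apply (1).

(b) Take two channels of constant rate $1$. Let $g_2\equiv1/2$, $g_1(M)=1$, and $g_1(l)=0$ for $l<M$. (Case 2 places no monotonicity condition on $g_j$.) Then $k^*=(M,0)$ and $\Delta=M/2$.

Let $A_t$ be the event that $K(1)=(0,M)$ and $K(s)\ne k^*$ for all $s\le t$. On $A_t$, every user has $u^i_{1,l}(t)=0$ and $u^i_{2,l}(t)\le1/2$ for all $l$, with $u^i_{2,M}(t)=1/2$. Hence $k^i(t)=(0,M)$, and a user can select channel 1 at time $t+1$ only by exploring. It follows that $P(A_{t+1}\mid A_t)=1-(t^{-\alpha}/2)^M$, so for every $t$,
$$b_t\ge P(A_t)\ge2^{-M}\prod_{s=1}^\infty\bigl(1-2^{-M}s^{-M\alpha}\bigr).$$
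The product is positive when $M\alpha>1$. Apply (1). ∎

## 5 Conclusion

The regret bound of Tekin and Liu follows from two one-step inequalities, one for an exponential moment of the estimation error and one for the probability of a suboptimal allocation. The same argument extends the admissible exploration exponents from $\alpha<1/(2M)$ to $\alpha<1/M$, so RLA attains regret $O(n^{1-1/M+\delta})$ for any $\delta>0$. We have not determined the regret at $\alpha=1/M$, or the best dependence of the constants on $M$ and $N$.
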